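\documentclass[conference,compsoc]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,thm-restate}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}
\title{PRIVIC revisited: An elementary proof of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Location data are often obfuscated before they leave a user's device, and a provider who wants statistics must then undo the noise. PRIVIC, a method of Biswas and Palamidessi, alternates the Blahut-Arimoto algorithm (BA), which designs the noise, with the iterative Bayesian update (IBU), which removes it. Their main theorem states that PRIVIC converges to the unique maximum likelihood estimate of the true distribution. Its proof imports Schoenberg's theory of radial kernels and a general convergence theorem for expectation-maximization. In this paper, we give a short, self-contained proof. The new step shows that the mechanisms of BA are invertible by a single second-derivative test, with no integral, series or transform. The rest is a classical application of Jensen's inequality. We also show that uniqueness needs a condition on the reports, which the original proof uses tacitly. The condition fails only with exponentially small probability, and the estimate tends to the true distribution.
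\end{abstract}

\section{Introduction}

Users of location-based services can protect themselves by reporting a noisy position, for instance one that satisfies \emph{geo-indistinguishability}~\cite{Andres}. The \emph{Blahut-Arimoto algorithm} (BA)~\cite{Blahut,Arimoto} builds such a mechanism~\cite{Oya}, but it takes the distribution of the true locations as input. The \emph{iterative Bayesian update} (IBU)~\cite{Agrawal} estimates that distribution, but only from data that some mechanism has already produced. Biswas and Palamidessi~\cite{PRIVIC} resolve this circularity with PRIVIC, which alternates the two algorithms as the data arrive and finally runs a generalized IBU (GIBU) on all the reports.

The main theorem of \cite{PRIVIC} is that this procedure converges to the unique \emph{maximum likelihood estimate} (MLE). Its proof has two halves, and each rests on outside theory. The first half shows that the matrix $(e^{-\beta|x-y|})_{x,y}$ is invertible. It uses the strict positive definiteness of Gaussian kernels, the Hausdorff--Bernstein--Widder theorem and Schoenberg's theorem. The second half quotes the convergence and uniqueness theorems for GIBU~\cite{GIBU}, whose convergence proof extends Wu's theory of \emph{expectation-maximization} (EM)~\cite{Wu} to the boundary of the parameter space.

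We prove both halves from scratch. For the first, the observation is that differentiating $e^{-\beta|x-y|}$ twice \emph{in the parameter} $\beta$ multiplies it by the polynomial $|x-y|^2$. The square root in the Euclidean distance, which is the source of the difficulty, then plays no role.

The statement itself needs one correction. The proof in \cite{PRIVIC} treats every column of every mechanism as if it occurred in the likelihood, whereas only the columns of reported locations do. Convergence to an MLE holds for all data, but uniqueness does not (Example~\ref{ex:tie}). We prove uniqueness under a weaker condition than the one implicit in \cite{PRIVIC}, and show that our condition almost surely holds from some round on.

\subsubsection*{Contributions}
\begin{enumerate}
\item We prove that BA produces invertible mechanisms, in any dimension, using only the second-derivative test (Theorem~\ref{th:inv}).
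\item We combine this with a classical inequality, which we also prove (Theorem~\ref{th:em}), to obtain the convergence theorem for PRIVIC (Theorem~\ref{th:main}). These three proofs use no cited result.
\item As a complement, we show that PRIVIC recovers the true distribution although its mechanisms depend on earlier reports (Theorem~\ref{th:true}), and we give two examples that delimit the convergence theorem.
\end{enumerate}

\subsubsection*{Related Work}
The positive definiteness of $e^{-\beta|x-y|}$ is classical. The proofs known to us first represent the kernel, or the distance, in terms of simpler kernels. The route followed in \cite{PRIVIC} writes it as a mixture of Gaussians~\cite{SchoenbergCM}. Leinster~\cite[Theorem~2.5.3]{Leinster} uses the positivity of its Fourier transform. One can also prove that the Euclidean distance has negative type and then exponentiate~\cite{SchoenbergPD,Meckes}, or realize the kernel as the probability that two points share a cell of an isotropic random tessellation~\cite{OReilly}. Our proof needs no representation, no Schur product theorem and no separate argument for strictness.

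The method is borrowed from maximum principles for differential equations. The quadratic perturbation is the textbook one, and testing a matrix inequality on a null vector is the idea of Hamilton's principle for tensors~\cite{Hamilton}. Identity \eqref{eq:second} is a matrix form of the double-commutator identity for ground states. We have not seen these ideas applied to the present question.

The convergence of EM for mixture weights is due to Csisz\'ar and Tusn\'ady~\cite{CT}; see also Cover~\cite{Cover}, Vardi et al.~\cite{VSK} and the short proof of Iusem~\cite{Iusem}. The telescoping of relative entropies already appears in \cite{Arimoto}. Our proof of Theorem~\ref{th:em} is a condensed form of their argument, and we claim no novelty for it. It makes the general EM theory unnecessary here.

ElSalamouny and Palamidessi relate the uniqueness of the MLE to the rank of the observed columns~\cite{GIBU,Consistency}, and we use their condition. In \cite{Consistency} they also prove that IBU is consistent for i.i.d.\ reports from one fixed mechanism. The reports of PRIVIC are not i.i.d., so we use a martingale version of the usual likelihood expansion.

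\subsubsection*{Plan of the paper}
Section~\ref{sec:prelims} fixes the notation. Section~\ref{sec:inv} treats invertibility, and Section~\ref{sec:dual} the iteration shared by BA and IBU. Section~\ref{sec:privic} derives the convergence of PRIVIC, Section~\ref{sec:limits} examines its limits, and Section~\ref{sec:conclusion} concludes. The proofs are collected in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelims}

\subsection{Location-privacy mechanisms}
The locations form a set $\X$ of $m$ distinct points in a Euclidean space (the plane, in \cite{PRIVIC}). We write $|\cdot|$ for Euclidean norms and $\Delta$ for the simplex of \emph{probability mass functions} (PMFs) on $\X$. A PMF has \emph{full support} if all its values are positive. A \emph{mechanism} is a stochastic matrix $\C$ indexed by $\X\times\X$. A user at $x$ reports $y$ with probability $\C_{xy}$, so the input PMF $\theta$ yields the output PMF $\theta\C$. For $s\ge0$, let
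\[
K_s=\bigl(e^{-s|x-y|}\bigr)_{x,y\in\X}.
\]

\begin{definition}[Blahut-Arimoto algorithm~\cite{Blahut,Arimoto}]
Fix a \emph{loss parameter} $\beta>0$ and a full-support PMF $c_0$. Given a prior $\theta\in\Delta$, BA computes, for $r\ge0$,
\begin{equation}\label{eq:BA}
\C^{(r+1)}_{xy}=\frac{c_r(y)\,(K_\beta)_{xy}}{\sum_z c_r(z)\,(K_\beta)_{xz}},
\quad c_{r+1}=\theta\,\C^{(r+1)}.
\end{equation}
\end{definition}

\subsection{Estimation of the true distribution}
Consider $M$ reports, possibly made with different mechanisms, all of which have positive entries. If the $j$-th report is $y$ and its mechanism is $\C$, we call the vector $a_j=(\C_{xy})_{x\in\X}$ its \emph{observed column}.

\begin{definition}[Maximum likelihood estimate]
With the weights $w_j=1/M$, the normalized log-likelihood is
\begin{equation}\label{eq:L}
L(\theta)=\sum_{j}w_j\log(\theta\cdot a_j).
\end{equation}
An MLE is a maximizer of $L$ on $\Delta$.
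\end{definition}

\begin{definition}[IBU and GIBU~\cite{Agrawal,GIBU}]
Starting from a full-support PMF $\vartheta_0$, GIBU iterates
\begin{equation}\label{eq:update}
\vartheta_{r+1}(x)=\vartheta_r(x)\,g_{\vartheta_r}(x),
\quad g_\theta=\sum_j\frac{w_j\,a_j}{\theta\cdot a_j}.
\end{equation}
IBU is the case in which all reports use the same mechanism.
\end{definition}

\begin{remark}\label{rem:support}
The vector $g_\theta$ is the gradient of $L$ at $\theta$. It has positive entries and $\theta\cdot g_\theta=1$. Hence every $\vartheta_r$ is a full-support PMF.
\end{remark}

\section{Invertibility of the Blahut-Arimoto mechanism}\label{sec:inv}

An invertible mechanism sends different input distributions to different output distributions, which is what makes estimation possible. By \eqref{eq:BA}, a mechanism of BA is $K_\beta$ with rescaled rows and columns, so the question concerns $K_\beta$ alone.

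The idea is to vary the parameter. At $s=0$ the matrix $K_s$ has all entries equal to $1$, and for large $s$ it is close to the identity. In between, the quadratic form $v^\top K_sv$ has nonpositive second derivative in $s$ whenever $v$ is an eigenvector for the least eigenvalue. This prevents the least eigenvalue from dipping to zero.

\begin{restatable}{theorem}{ThInv}\label{th:inv}
For every $\beta>0$, the matrix $K_\beta$ is positive definite. For every prior and every $r\ge1$, the mechanism $\C^{(r)}$ of BA has positive entries and is invertible.
\end{restatable}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\section{A common proof of convergence for IBU and BA}\label{sec:dual}

Biswas and Palamidessi observed a duality between BA and IBU~\cite{PRIVIC}. In our notation, the sequence $(c_r)$ in \eqref{eq:BA} is the iteration \eqref{eq:update} in which the $a_j$ are the rows of $K_\beta$ and the weights are given by the prior. One statement, with arbitrary weights, therefore covers BA, IBU and GIBU.

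\begin{restatable}[cf.~\cite{CT}]{theorem}{ThEM}\label{th:em}
Let $a_1,\dots,a_M\in\R^{\X}$ have positive entries, and let $w_1,\dots,w_M\ge0$ sum to $1$. From any full-support PMF, the iteration \eqref{eq:update} converges to a maximizer of \eqref{eq:L} on $\Delta$. The maximizer is unique if the $a_j$ with $w_j>0$ span $\R^{\X}$.
\end{restatable}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\section{Convergence of PRIVIC}\label{sec:privic}

We recall the method of \cite{PRIVIC}. The true locations are independent samples from an unknown $\pi\in\Delta$. Within a round, BA and IBU stop as soon as two consecutive iterates (mechanisms for BA, PMFs for IBU) are less than $\delta_{\text{BA}}>0$, respectively $\delta_{\text{IBU}}>0$, apart. Our results also hold if they stop after a prescribed number of steps.
\begin{enumerate}
\item[1.] Choose full-support PMFs $\theta_0$ and $c_0$, by default uniform.
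\item[2.] In round $t=1,\dots,N$:
\begin{enumerate}
\item[i)] run BA with prior $\theta_{t-1}$ to obtain $\hat\C^{(t)}$;
\item[ii)] collect $n$ new reports made with $\hat\C^{(t)}$;
\item[iii)] run IBU on them, from $\theta_{t-1}$, to obtain $\mu_t$;
\item[iv)] set $\theta_t=\frac1t\mu_t+\frac{t-1}{t}\theta_{t-1}$.
\end{enumerate}
\item[3.] Run GIBU on all $M=Nn$ reports.
\end{enumerate}
Each mechanism is a function of the earlier reports. The probability of the whole sequence of reports under a candidate PMF $\theta$ is thus $\prod_j\theta\cdot a_j$, and \eqref{eq:L} is the correct likelihood. As in \cite{PRIVIC}, the convergence of PRIVIC means that of the iterates in step~3.

\begin{restatable}{theorem}{ThMain}\label{th:main}
For every sequence of reports, all rounds of PRIVIC terminate and PRIVIC converges to an MLE $\hat\pi$. This is the unique MLE whenever the observed columns span $\R^{\X}$, and in particular whenever some round contains a report of every location.
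\end{restatable}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\begin{remark}
The proof in \cite{PRIVIC} identifies the matrix of observed columns with $(\hat\C^{(1)}\cdots\hat\C^{(N)})$. This amounts to assuming that \emph{every} round contains a report of every location, a case included in Theorem~\ref{th:main}.
\end{remark}

The introduction of \cite{PRIVIC} describes the result as convergence to the true distribution. This is a further assertion, about a growing number of reports. It is also true, and it needs no condition on the data.

\begin{restatable}{theorem}{ThTrue}\label{th:true}
There is $\kappa>0$, depending only on $\X$, $\beta$, $c_0$ and the stopping rule of BA, such that the following holds for all $\pi$, $N$, $n$ and $0<\varepsilon\le1$. With probability at least $1-4m^2e^{-\kappa Nn\varepsilon^2}$, the observed columns span $\R^{\X}$, PRIVIC converges to the unique MLE $\hat\pi$, and $|\hat\pi-\pi|\le\varepsilon$.
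\end{restatable}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

These failure probabilities are summable in $N$. By the Borel--Cantelli lemma, for any $n\ge1$, almost surely the MLE is unique for all large $N$ and tends to $\pi$.

\section{Limits of the convergence theorem}\label{sec:limits}

We first show that uniqueness cannot be asserted for all data, even with the default initialization.

\begin{example}\label{ex:tie}
Let $\X=S\cup T$, where $S$ consists of $u^\pm=(\pm4,0)$, and $T$ consists of $b=(0,3)$ and the four points $(0,-R)$ with $R=20,21,22,23$. Take $N=1$, and suppose that half of the reports are $u^+$ and half are $u^-$. Let BA perform any fixed number of steps, as it also does when $\delta_{\text{BA}}$ is large. Call the resulting mechanism $\C$, let $c$ be the marginal from which \eqref{eq:BA} builds it, and put $P(x)=\C_{xu^+}+\C_{xu^-}$.

By induction on the steps, $c$ is symmetric about the vertical axis, is continuous in $\beta$, and tends to the uniform PMF both as $\beta\to0$ and as $\beta\to\infty$. As $\beta\to\infty$, $P$ therefore tends to $1$ on $S$ and to $0$ on $T$. As $\beta\to0$,
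\[
\frac{P(x)}{1-P(x)}=\frac{c(S)}{c(T)}\bigl(1+\beta\phi(x)+o(\beta)\bigr),
\]
where $\phi(x)$ is the mean distance from $x$ to $T$ minus the mean distance from $x$ to $S$. Now $\phi(b)=98/5-5=14.6$, while $\sqrt{R^2+16}<R+0.4$ gives $\phi(u^\pm)<92.6/5-4=14.52$. So $P(b)>P(u^\pm)$ for small $\beta$.

By continuity, there are $\beta>0$ and $z\in T$ for which $P(u^\pm)=P(z)=\max_xP(x)=:P^*$. For this $\beta$ and all $\theta\in\Delta$,
\[
(\theta\C)(u^+)\,(\theta\C)(u^-)\le(\theta\cdot P/2)^2\le(P^*/2)^2.
\]
By symmetry, equality holds for the point mass at $z$ and for the uniform PMF on $S$. Both are MLEs, although $\C$ is invertible.
\end{example}

It also matters that BA is stopped after finitely many steps, as it is in \cite{PRIVIC}. Its limit can be singular.

\begin{example}
Take $\X=\{-1,0,1\}$, the uniform prior and $0<\beta\le\log2$, and view BA as in Section~\ref{sec:dual}. At the point mass at $0$, the gradient is $g(0)=1$ and $g(\pm1)=(e^\beta+2e^{-\beta})/3\le1$. This point mass therefore maximizes the concave function $L$. By Theorems~\ref{th:inv} and~\ref{th:em}, it is the only maximizer and $c_r$ converges to it. The limiting mechanism always reports $0$. This is the mechanism that \cite[Example~5.1]{PRIVIC} exhibits as having no statistical utility.
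\end{example}

\section{Conclusion}\label{sec:conclusion}

The convergence of PRIVIC follows from two elementary facts: a second derivative is nonnegative at an interior minimum, and the logarithm is strictly concave. The first makes the mechanisms of BA invertible. The second makes GIBU converge to an MLE, which is unique once the reports are varied enough. Neither argument depends on the dimension, so the theorem holds for any finite set of data values with a Euclidean distance.

\appendices
\section{Proofs}\label{app:proofs}

\ThInv*
\begin{proof}
Since $K_s\to I$ as $s\to\infty$, there is $B>\beta$ such that $v^\top K_Bv\ge\frac12$ for all unit vectors $v$. The function
\[
F(s,v)=v^\top K_sv-\frac{s^2}{2B^2},\qquad 0\le s\le B,\ |v|=1,
\]
is then nonnegative at $s=B$, and also at $s=0$, where it equals $(\sum_xv_x)^2$.

By compactness, $F$ attains its minimum at some $(s,v)$. Put $A=K_s-(v^\top K_sv)I$. Minimality in $v$ says that $A$ is positive semidefinite, and $v^\top Av=0$ then gives $Av=0$. The matrices $A$ and $K_s$ differ only on the diagonal, where $|x-y|=0$. Expanding $|x-y|^2=|x|^2+|y|^2-2\sum_kx_ky_k$ in coordinates, we get at $(s,v)$
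\begin{align}
\frac{\partial^2F}{\partial s^2}+\frac1{B^2}
&=\sum_{x,y}|x-y|^2\,v_xA_{xy}v_y\nonumber\\
&=-2\sum_k\sum_{x,y}(x_kv_x)A_{xy}(y_kv_y)\le0,\label{eq:second}
\end{align}
where the terms with $|x|^2$ and $|y|^2$ vanish because $Av=0$. Thus $\partial^2F/\partial s^2<0$ at the minimum, which forces $s\in\{0,B\}$. So $F\ge0$ everywhere, and $v^\top K_\beta v\ge\beta^2/(2B^2)>0$ for every unit vector $v$.

By induction in \eqref{eq:BA}, all $c_r$ and $\C^{(r+1)}$ have positive entries. Hence $\C^{(r+1)}$ is $K_\beta$ multiplied on each side by a positive diagonal matrix, and is invertible.
\end{proof}

\ThEM*
\begin{proof}
The function $L$ is continuous on $\Delta$. Let $\hat\theta$ be any maximizer and $S$ its support. Mass can be moved in both directions between any two points of $S$, so the gradient $g_{\hat\theta}$ is constant on $S$. The constant is $\hat\theta\cdot g_{\hat\theta}=1$. For $x\in S$, the numbers $w_ja_j(x)/(\hat\theta\cdot a_j)$ therefore sum to $1$, and the concavity of $\log$ gives
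\begin{align*}
\log\frac{\vartheta_{r+1}(x)}{\vartheta_r(x)}
&=\log\sum_j\frac{w_ja_j(x)}{\hat\theta\cdot a_j}\,\frac{\hat\theta\cdot a_j}{\vartheta_r\cdot a_j}\\
&\ge\sum_j\frac{w_ja_j(x)}{\hat\theta\cdot a_j}\log\frac{\hat\theta\cdot a_j}{\vartheta_r\cdot a_j}.
\end{align*}
Multiply by $\hat\theta(x)$ and sum over $S$. In terms of the relative entropy $D_r=\sum_{x\in S}\hat\theta(x)\log(\hat\theta(x)/\vartheta_r(x))$, the result is
\begin{equation}\label{eq:descent}
D_r-D_{r+1}\ge L(\hat\theta)-L(\vartheta_r)\ge0.
\end{equation}
Moreover, $\log u\ge2(1-u^{-1/2})$ gives
\begin{equation}\label{eq:hellinger}
D_r\ge\sum_{x\in\X}\Bigl(\hat\theta(x)^{1/2}-\vartheta_r(x)^{1/2}\Bigr)^2\ge0.
\end{equation}
So $D_r$ decreases to a finite limit, and $L(\vartheta_r)\to\max L$ by \eqref{eq:descent}. The sequence $(\vartheta_r)$ has a limit point, which is thus a maximizer, and we may take it as $\hat\theta$. Then $D_r\to0$ along a subsequence, hence along the whole sequence, and $\vartheta_r\to\hat\theta$ by \eqref{eq:hellinger}.

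Two maximizers $\theta,\theta'$ satisfy $\theta\cdot a_j=\theta'\cdot a_j$ whenever $w_j>0$. Otherwise, by the strict concavity of $\log$, their midpoint would have a larger value of $L$. If these $a_j$ span $\R^{\X}$, then $\theta=\theta'$.
\end{proof}

\ThMain*
\begin{proof}
Suppose that $\theta_{t-1}$ has full support, as $\theta_0$ does. By Theorem~\ref{th:em}, the marginals $c_r$ of BA converge. So do its mechanisms, since the denominators in \eqref{eq:BA} are at least the least entry of $K_\beta$. Hence BA stops, and $\hat\C^{(t)}$ is positive and invertible by Theorem~\ref{th:inv}. Next, IBU stops by Theorem~\ref{th:em}, and $\theta_t$ has full support by Remark~\ref{rem:support}. Thus all rounds terminate.

Theorem~\ref{th:em}, applied to the $Nn$ observed columns, shows that step~3 converges to an MLE, which is unique if they span $\R^{\X}$. If round $t$ contains a report of every location, they include all the columns of the invertible matrix $\hat\C^{(t)}$, so they do span.
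\end{proof}

This completes the proof of the convergence theorem. The complementary Theorem~\ref{th:true} uses one standard result, Azuma's inequality~\cite{Azuma}: if $\xi_1,\dots,\xi_M$ are martingale differences with $|\xi_j|\le R$, then for every $\tau>0$,
\[
\mathbb{P}\Bigl[\bigl|\tfrac1M\textstyle\sum_j\xi_j\bigr|>\tau\Bigr]\le2e^{-M\tau^2/(2R^2)}.
\]

\ThTrue*
\begin{proof}
We first bound the mechanisms uniformly. Each iterate of BA is continuous in the prior, so the priors that pass the stopping test at a given step form an open subset of $\Delta$. As in the previous proof, BA stops for every prior, so these sets cover $\Delta$. By compactness, the number of steps is bounded independently of the prior. All mechanisms that BA can return therefore lie in a finite union of continuous images of $\Delta$. By Theorem~\ref{th:inv}, this compact set consists of positive invertible matrices. Hence there are $p,\sigma\in(0,1]$ such that each such $\C$ satisfies $\C_{xy}\ge p$ for all $x,y$, and $|v\C|\ge\sigma|v|$ for all $v\in\R^{\X}$.

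Number the $M=Nn$ reports round by round, and put $b_j=a_j/(\pi\cdot a_j)$. Its entries lie in $(0,1/p]$. Let $\mathbb{E}_j$ denote expectation given the reports before the $j$-th. Given these, the mechanism $\C$ of the $j$-th report is fixed and the report has PMF $\pi\C$. Therefore
\begin{align*}
\mathbb{E}_j\,b_j(x)&=\sum_y\C_{xy}=1,\\
\mathbb{E}_j\,(v\cdot b_j)^2&=\sum_y\frac{(v\C)(y)^2}{(\pi\C)(y)}\ge\sigma^2|v|^2.
\end{align*}
Set $\tau=p^2\sigma^2\varepsilon/(4m)$ and $\kappa=p^8\sigma^4/(32m^2)$. Apply Azuma's inequality, with $R=p^{-2}$, to the $m+m^2$ entries of $b_j-\mathbb{E}_jb_j$ and $b_jb_j^\top-\mathbb{E}_jb_jb_j^\top$. With probability at least $1-4m^2e^{-\kappa M\varepsilon^2}$, all their averages over $j$ are at most $\tau$ in absolute value. On this event, for all $v\in\R^{\X}$,
\begin{align}
\frac1M\sum_jv\cdot b_j&\le\sum_xv_x+m\tau|v|,\label{eq:linear}\\
\frac1M\sum_j(v\cdot b_j)^2&\ge(\sigma^2-m\tau)|v|^2\ge\frac{\sigma^2}{2}|v|^2.\label{eq:quadratic}
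\end{align}
By \eqref{eq:quadratic}, no nonzero vector is orthogonal to all the observed columns. So they span $\R^{\X}$, and PRIVIC converges to the unique MLE $\hat\pi$ by Theorem~\ref{th:main}.

Finally, take $v=\hat\pi-\pi$, so that $\sum_xv_x=0$, and let $u_j=v\cdot b_j$. Since $1+u_j=\hat\pi\cdot b_j\in(0,1/p]$, Taylor's formula gives $\log(1+u_j)\le u_j-p^2u_j^2/2$. With \eqref{eq:linear} and \eqref{eq:quadratic},
\begin{align*}
0\le L(\hat\pi)-L(\pi)&=\frac1M\sum_j\log(1+u_j)\\
&\le m\tau|v|-\frac{p^2\sigma^2}{4}|v|^2.
\end{align*}
Hence $|v|\le4m\tau/(p^2\sigma^2)=\varepsilon$.
\end{proof}

\end{document}
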